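# GAUSSIAN PROPOSALS FOR DIFFUSION BRIDGES WITH MULTIPLICATIVE NOISE

Claude

*Autonomous unpublished manuscript*

We determine how far pathspace MCMC with Gaussian proposals extends beyond additive noise. Consider a smooth, non-explosive elliptic diffusion on $\mathbb R^d$ whose noise coefficient grows at most linearly. We show that its bridge admits an ergodic accept/reject sampler whose proposal is, given an auxiliary variable, a non-degenerate Gaussian law, if and only if the diffusion matrix is a *sum of squares of affine vector fields*. For scalar diffusions, under mild further conditions, we quantify the dichotomy on a mesh of $N$ intervals. We optimise over two classes of reversible samplers: Metropolis-Hastings with Gaussian proposals of arbitrary state-dependent mean and covariance, and an auxiliary-variable counterpart. The number of steps needed for a small fixed error stays bounded if the squared volatility is a polynomial of degree at most two, and is at least $N^{1/8-o(1)}$ otherwise. It equals $N^{1/2+o(1)}$ if the volatility has negative second derivative at the starting point. All our constructions use auxiliary variables.

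*Keywords:* Diffusion Bridge; MCMC; Multiplicative Noise; Quadratic Variation; Sum of Squares; Lower Bound

AMS Subject Classification: 65C05, 60J22, 60H10

## 1. Introduction

We study MCMC methods for the law $\Pi$ of the diffusion bridge

$$dX=f(X)\,du+\sigma(X)\,dW,\qquad X(0)=x^-,\quad X(1)=x^+, \tag{1.1}$$

in $\mathbb R^d$, with diffusion matrix $a=\sigma\sigma^\top$. For constant $a$, Beskos, Roberts, Stuart and Voss [3] obtained Gaussian proposals by applying the $\theta$-method to Langevin SPDEs. They proved that only $\theta=1/2$ gives paths with the quadratic variation of the target, and hence a sampler that is well defined on pathspace. Dimension-free spectral gaps for their preconditioned random walk were later established in [11]. The extension to non-additive noise is posed as a direction for research in the conclusions of [3].

The difficulty is that a proposed path $y$ must now have quadratic variation $\int a(y(u))\,du$, which depends on $y$ itself. It is tempting to conclude that Gaussian proposals must fail. However, the quadratic variation of a Gaussian path can be random, since the covariance may contain rough directions. We prove that the exact condition is

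$$a(x)=\sum_{k=1}^m (A_kx+b_k)(A_kx+b_k)^\top \tag{1.2}$$

for some $m$, matrices $A_k$ and vectors $b_k$. We call such an $a$ a *sum of squares*. Under the smoothness, ellipticity and growth conditions of Assumption 2.1, our results are the following.

- An ergodic sampler with non-degenerate, conditionally Gaussian proposals exists on pathspace if and only if (1.2) holds (Theorem 3.1). The drift is irrelevant. In dimension three it is not enough that $a$ be quadratic and uniformly elliptic.
- If $a-cI$ is a sum of squares for some $c>0$, an auxiliary-variable sampler reaches any fixed accuracy in a number of steps that is bounded under mesh refinement (Theorem 4.1).
- For $d=1$, under Assumption 5.1, every other $a$ forces a polynomial slowdown on the two reversible classes of Definition 2.2. When $\sigma''(x^-)<0$ the best exponent over these classes is exactly $1/2$ (Theorem 5.1).

Quadratic variation was identified as an obstacle to MCMC by Roberts and Stramer [15], in the context of parameter updates. Established pathspace methods for multiplicative noise use non-Gaussian proposals. They change the state variable [15], or pass the driving noise through a guided SDE [9, 16, 18]; see also [5] for exact simulation. Our results identify when such a departure is unavoidable.

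Known lower bounds for Metropolis-Hastings concern particular algorithms [7, 11, 13] or restricted families. The closest we know are those of Brown and Jones [6], whose bounds for Gaussian proposals allow any mean but a fixed covariance. Random walks on targets concentrated near a manifold are studied in [4]. We are not aware of an earlier bound for bridges that covers all state-dependent means and covariances. Sums of squares arise for a different purpose in the work of Larsson and Pulido [12], where they characterise the polynomial diffusions on spheres that solve linear SDEs.

Section 2 defines the samplers. Section 3 gives the classification on pathspace, Section 4 the mesh-independent construction, and Section 5 the bounds on a mesh. Section 6 records what remains open. Appendix A lists background facts and Appendix B contains the proofs.

## 2. Gaussian Samplers and Guided Bridges

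The following is in force throughout.

**Assumption 2.1.** *The maps $f:\mathbb R^d\to\mathbb R^d$ and $\sigma:\mathbb R^d\to\mathbb R^{d\times d}$ are smooth, $\sigma$ is everywhere invertible and of at most linear growth, and the unconditioned SDE does not explode.*

Let $\mathcal X$ be the space of continuous paths from $x^-$ to $x^+$. For $N\ge2$, write $x_i=x(i/N)$ and let $\Pi_N$ be the law of $(x_1,\dots,x_{N-1})$ under $\Pi$. We set $\Pi_\infty=\Pi$, and use the same subscripts for other laws on $\mathcal X$. Equivalence of measures is denoted by $\approx$.

**Definition 2.1.** A *Gaussian sampler* for $\Pi_N$ is a $\Pi_N$-invariant Markov kernel of the following form. From $x$, draw an auxiliary variable $\ell\sim R(x,\cdot)$ and propose $y$ from a Gaussian law $G_\ell$. Move to $y$ with probability $\alpha(x,\ell,y)$, and otherwise stay at $x$. A sampler on $\mathcal X$ is *non-degenerate* if, under each $G_\ell$, the covariance matrix of $y(u)$ is invertible for all $0<u<1$.

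Only measurability is required of $R$, $G_\ell$ and $\alpha$. Since $\ell$ may contain $x$, the proposal can be any state-dependent mixture of Gaussian laws. The *accepted flow* is the measure

$$\mu(dx,d\ell,dy)=\Pi_N(dx)\,R(x,d\ell)\,G_\ell(dy)\,\alpha(x,\ell,y).$$

Invariance means that its $x$-marginal and $y$-marginal coincide. In particular both are bounded by $\Pi_N$.

In finite dimensions, Gaussian mixtures approximate every law. For quantitative statements we therefore single out two classes.

**Definition 2.2.** A Gaussian sampler is *direct* if $\ell=x$ and the $(x,y)$-marginal of $\mu$ is symmetric. It is *two-stage* if $\mu$ is invariant under $(x,\ell,y)\mapsto(y,\ell,x)$.

The direct class contains every Metropolis-Hastings algorithm with a proposal $\mathcal N(m(x),\Sigma(x))$. This includes all the algorithms of [3] and Langevin proposals with position-dependent preconditioners. The two-stage class contains data augmentation with a Gaussian conditional law for the path, random-scan block updates with Gaussian independence proposals, and the sampler based on the variable $\mathbf z$ in [17].

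Both classes are reversible, with Dirichlet form

$$\mathcal E(g)=\tfrac12\int (g(y)-g(x))^2\,d\mu .$$

We measure the cost of a sampler $P$ by $T_\varepsilon(P)$, the least $n$ for which the stationary chain $(x^{(j)})$ satisfies

$$\mathbb E\Big|\frac1n\sum_{j=0}^{n-1} g(x^{(j)})-\Pi_N(g)\Big|^2\le\varepsilon\qquad\text{for all measurable } |g|\le1 .$$

This counts steps, and places no limit on the work done in each.

Our reference laws are the guided bridges of Delyon and Hu [9]. For bounded measurable $\xi:[0,1]\to\mathbb R^d$, let $\Pi^\xi$ be the law of

$$dX=\Big(\frac{x^+-X}{1-u}+\xi(u)\Big)du+\sigma(X)\,dW,\qquad X(0)=x^- . \tag{2.1}$$

**Lemma 2.1.** *Each $\Pi^\xi$ is a law on $\mathcal X$, and $\Pi^\xi\approx\Pi$.*

**Proof.** See Appendix B. □

All our constructions follow one recipe. Take a law $\Pi'\approx\Pi$ and put $w_N=d\Pi_N/d\Pi'_N$. Take a joint law $\nu_N$ of $(x,\ell)$ under which $x\sim\Pi'_N$ and the conditional law of $x$ given $\ell$ is $r_\ell(x)G_\ell(dx)$, with $G_\ell$ Gaussian. Then set

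$$R(x,\cdot)=\nu_N(\cdot\mid x),\qquad \alpha(x,\ell,y)=1\wedge\frac{w_N(y)\,r_\ell(y)}{w_N(x)\,r_\ell(x)} . \tag{2.2}$$

The accepted flow is

$$\nu_N(d\ell)\,G_\ell(dx)\,G_\ell(dy)\,\big[w_N(x)r_\ell(x)\wedge w_N(y)r_\ell(y)\big], \tag{2.3}$$

so (2.2) defines a two-stage sampler for $\Pi_N$.

## 3. The Pathspace Classification

**Theorem 3.1.** *Under Assumption 2.1, an ergodic non-degenerate Gaussian sampler for $\Pi$ exists if and only if $a$ is a sum of squares. More precisely:*

*i) If $a$ is a sum of squares, there is an ergodic non-degenerate two-stage sampler whose acceptance probability is a.s. positive.*

*ii) If it is not, there is a non-empty open set $O\subset\mathbb R^d$ such that every non-degenerate Gaussian sampler rejects with probability one from $\Pi$-almost every path with $x(1/2)\in O$. If $a$ is also real analytic, it rejects with probability one from $\Pi$-almost every path.*

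**Proof.** See Appendix B. □

For ii), note that a Gaussian path is an affine function of its midpoint plus an independent remainder. Given the remainder, its quadratic variation is therefore a sum of squares in the midpoint, and this has to match $a$.

For i), write (1.2) as $a=VV^\top$, where $V(x)$ is the $d\times m$ matrix with columns $A_kx+b_k$. If $\beta$ is an $m$-dimensional Brownian motion, $\Pi^\xi$ is also the law of

$$dX=\Big(\frac{x^+-X}{1-u}+\xi(u)\Big)du+V(X)\,d\beta,\qquad X(0)=x^- . \tag{3.1}$$

This equation is linear. So if $\xi$ is an independent Gaussian process, then $X$ is Gaussian given $\beta$, and we can take $\ell=\beta$. For $a(x)=1+x^2$ this splitting of the noise is the one behind Bougerol's identity [1]. The work lies in proving ergodicity.

**Example 3.1.** The matrix $a(x)=(1+|x|^2)I$ on $\mathbb R^2$ is a sum of squares. The metric $a^{-1}$ has curvature $2/(1+|x|^2)$, so no change of the state variable makes the noise additive.

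**Example 3.2.** On $\mathbb R^3$, let

$$C(x)=2\,\mathrm{diag}\,(x_1^2+x_3^2,\;x_2^2+x_1^2,\;x_3^2+x_2^2)-xx^\top,$$

where the subscripts denote coordinates. Choi [8] proved that the form $e^\top C(x)e$ is non-negative but is not a sum of squares of bilinear forms in $(x,e)$. So $a=I+C$ is quadratic and uniformly elliptic, while comparison of the terms of degree two shows that (1.2) fails. For this bridge, every non-degenerate Gaussian sampler has acceptance rate zero.

## 4. Mesh-Independent Samplers

Suppose that $a=VV^\top+cI$ with $V$ affine and $c>0$. For independent Brownian motions $\beta$ and $\gamma$, the solution of

$$dX=\frac{x^+-X}{1-u}\,du+V(X)\,d\beta+\sqrt c\,d\gamma,\qquad X(0)=x^-, \tag{4.1}$$

has law $\Pi^0$ and is Gaussian given $\beta$. We apply (2.2) with $\Pi'=\Pi^0$, $\ell=\beta$ and $r_\ell\equiv1$. One step consists of the following.

a) Draw $\beta$ from its conditional law given the current state $x$.

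b) Solve (4.1) with this $\beta$ and a fresh $\gamma$, to obtain $y$.

c) Accept with probability $1\wedge\big(w_N(y)/w_N(x)\big)$.

For $a=I$, $V=\sqrt{1-c}\,I$ and $x^\pm=0$, the proposal is $(1-c)x$ plus $\sqrt{1-(1-c)^2}$ times an independent Brownian bridge. This is the preconditioned random walk of [3].

**Theorem 4.1.** *Suppose that Assumption 2.1 holds and that $a-cI$ is a sum of squares for some $c>0$. Then the samplers $P_N$ just described satisfy*

$$\sup_{2\le N\le\infty}T_\varepsilon(P_N)<\infty\qquad\text{for every }\varepsilon>0 .$$

The proof uses the next lemma, which passes through a weak Poincaré inequality in the sense of [2].

**Lemma 4.1.** *Let $P_N$ be given by (2.2), with $\Pi'$ fixed and $N$ ranging over any subset of $\{2,3,\dots,\infty\}$. Let $M_N\ge1$ be finite, and suppose that:*

*a) for each $\delta>0$ there is $K$ such that, for all $N$ and all $|g|\le1$,*

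$$\mathrm{Var}_{\Pi'_N}(g)\le K\,\mathbb E_{\nu_N}\mathrm{Var}(g(x)\mid\ell)+\delta;$$

*b) the laws of $r_\ell(x)/M_N$ under $\nu_N$ are tight.*

*Then $T_\varepsilon(P_N)\le C_\varepsilon M_N$ for every $\varepsilon>0$.*

**Proof.** See Appendix B for both results. □

## 5. Lower Bounds on a Mesh

Now let $d=1$ and $\sigma>0$. Let $h$ solve $h'=\sigma(h)$ with $h(0)=x^-$, and put $b=(f/\sigma-\sigma'/2)\circ h$.

**Assumption 5.1.** *The derivative $\sigma'$ is bounded, and $b^2+b'$ is bounded below.*

The map $h$ is a diffeomorphism of $\mathbb R$, and $Z=h^{-1}(X)$ is the bridge of $dZ=b(Z)\,du+dW$. By Girsanov's theorem and Itô's formula, as in [3], its law has density proportional to

$$\exp\Big\{-\frac12\int_0^1(b^2+b')(Z(u))\,du\Big\} \tag{5.1}$$

with respect to the Brownian bridge from $0$ to $h^{-1}(x^+)$. This density is positive and bounded.

Let $T^*_\varepsilon(N)$ be the infimum of $T_\varepsilon(P)$ over all direct and all two-stage samplers for $\Pi_N$. Degenerate Gaussian laws are allowed here.

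**Theorem 5.1.** *Let $d=1$, and let Assumptions 2.1 and 5.1 hold. There is $\varepsilon_0>0$ such that the following hold for each $\varepsilon\in(0,\varepsilon_0]$ and all large $N$, with positive constants $c,C$ independent of $N$.*

*i) If $a$ is a polynomial of degree at most two, then $T^*_\varepsilon(N)\le C$.*

*ii) Otherwise,*

$$c\,\frac{N^{1/8}}{(\log N)^2}\le T^*_\varepsilon(N)\le C\sqrt N .$$

*iii) If $\sigma''(x^-)<0$, then*

$$c\,\frac{\sqrt N}{(\log N)^7}\le T^*_\varepsilon(N)\le C\sqrt N .$$

*The upper bounds are attained by two-stage samplers. The lower bounds also hold for the inverse spectral gap of every direct or two-stage sampler.*

**Proof.** See Appendix B. □

Part iii) applies, for instance, to $dX=(2+\cos X)\,dW$ started at $0$. The lower bounds concern the stationary chain, so they do not come from a poor initial state.

Behind iii) is the fact that the total variation of a typical discrete path determines the time average of $\sigma$ along it, to accuracy about $N^{-1/2}$. For concave $\sigma$, this confines the target to a thin shell at the boundary of a convex set. The next lemma shows that a Gaussian law cannot spread far along such a shell, in any dimension.

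**Lemma 5.1.** *Let $G$ be a Gaussian law on $\mathbb R^n$, let $\mathcal K$ be closed and convex, and let $F$ be a real affine function. Let $D$ be continuous on $\mathcal K$, with $D-\kappa F^2/2$ convex for some $\kappa>0$. Then, for every $\delta>0$,*

$$\inf_{t\in\mathbb R}\int_{\mathcal K\cap\{|D|\le\delta\}}(F-t)^2\,dG\le\frac{800\,\delta}{\kappa}.$$

**Proof.** See Appendix B. □

This limits the spread of the accepted proposals, but not their distance from the current state. Reversibility deals with the latter: a long, nearly deterministic jump is undone by the next accepted move. Lemma B.2 makes this precise.

## 6. Conclusions

With non-degenerate, conditionally Gaussian proposals, the additive noise of [3] can be relaxed to noise that is affine in the state, and no further. In one dimension the same condition separates bounded from polynomial cost within the direct and two-stage classes.

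Three questions remain open. First, we do not know whether direct samplers can match our two-stage constructions. Second, Theorem 5.1 leaves the exponent between $1/8$ and $1/2$ when $a$ is not quadratic and $\sigma$ is, for example, convex. Third, for $d\ge2$ we have not characterised the sums of squares that allow mesh-independent cost. Our lower bounds do not apply to proposals that are nonlinear in the Gaussian noise, such as those of [16, 18] or multi-step Hamiltonian proposals.

## APPENDIX

### A. Sums of Squares and Gaussian Laws

Let $\mathcal Q$ be the cone of matrix polynomials of the form (1.2).

**Lemma A.1.** *If $q_j\in\mathcal Q$ converge pointwise on a set $E\subset\mathbb R^d$ of positive Lebesgue measure, then their coefficients converge and the limit lies in $\mathcal Q$. In particular $\mathcal Q$ is closed.*

**Proof.** No non-zero polynomial vanishes on $E$. Hence the values at some finite subset of $E$ determine a quadratic, and the coefficients converge.

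Arrange the entries of $(A_k,b_k)$ in a vector $v_k$. Then (1.2) is a fixed linear image of the positive semidefinite matrix $\Gamma=\sum_kv_kv_k^\top$, and every positive semidefinite matrix arises in this way. Moreover $\operatorname{tr}\Gamma=\mathbb E\operatorname{tr}q(\zeta)$, where $q$ is the image of $\Gamma$ and $\zeta\sim\mathcal N(0,I)$. So the matrices $\Gamma_j$ are bounded, and any subsequential limit represents the limit of $q_j$. □

We also use three standard facts.

**(A1)** If a smooth function vanishes on $E\subset\mathbb R^d$, all its derivatives vanish a.e. on $E$. Indeed, the zeros at which the gradient is non-zero form a hypersurface, and the argument can be iterated.

**(A2)** (Prékopa [14].) Let $\lambda$ be a finite measure with a log-concave density on an affine subspace. Then $\lambda(sA+(1-s)B)\ge\lambda(A)^s\lambda(B)^{1-s}$ for convex sets $A,B$ and $0<s<1$. The image of $\lambda$ under a real affine function that is non-constant on the subspace has a log-concave density.

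**(A3)** Let $\pi$ be a Gaussian density on $\mathbb R^n$ with precision matrix $Q$. Let $U$ be a smooth vector field such that $U$ and $\nabla U$ grow at most exponentially. Gaussian integration by parts gives

$$\mathbb E_\pi\big[(\pi^{-1}\operatorname{div}(\pi U))^2\big]=\mathbb E_\pi[U^\top QU]+\mathbb E_\pi\operatorname{tr}\big[(\nabla U)^2\big].$$

### B. Proofs

*Proof of Lemma 2.1:*

The singular drift in (2.1) points towards $x^+$. Itô's formula for $|X-x^+|^2$ and Gronwall's inequality therefore give $\sup_{u<1}\mathbb E|X(u)|^2<\infty$. So $Y(u)=\int_0^u(\xi\,ds+\sigma(X)\,dW)$ is continuous on $[0,1]$. We have

$$X(u)-x^+=(1-u)\Big(x^--x^++\int_0^u\frac{dY(s)}{1-s}\Big).$$

Integrating by parts, with $Y-Y(1)$ in place of $Y$, shows that this tends to zero as $u\to1$. Girsanov's theorem, localised at exit times from balls, gives $\Pi^\xi\approx\Pi^0$.

By Theorem 6 of [9], $\Pi$ has a strictly positive density with respect to $\Pi^0$ under the following conditions: $\sigma$ is $C^2$ and bounded, with bounded derivatives and bounded inverse, and $f$ is locally Lipschitz and gives a global strong solution.

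In general we may take $\sigma=a^{1/2}$ and modify $f$ and $a$ outside a large ball so that these conditions hold. Consider the set of paths that stay in the ball. On it, the modification leaves $\Pi^0$ unchanged. It multiplies $\Pi$ by a positive constant, because both restrictions are multiples of the bridge of the same killed diffusion. These sets exhaust $\mathcal X$, so $\Pi\approx\Pi^0$. □

We record two consequences of ellipticity. By the support theorem, $x(1/2)$ lies in any given non-empty open set with positive $\Pi$-probability. Also, $X$ and $W$ in (2.1) generate the same filtration $(\mathcal F_u)$. So, if $M$ is the martingale part of $X$, each bounded $g$ has a representation

$$g(X)=\mathbb Eg(X)+\int_0^1H^\top dM \tag{B.1}$$

with $H$ predictable for this filtration.

*Proof of Theorem 3.1:*

*Part i).* Enumerate the rationals in $[0,1)$ as $s_1,s_2,\dots$, and let

$$\xi(u)=\sum_{k\ge1}2^{-k}\zeta_k\,\mathbb 1\{u\ge s_k\},$$

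where the $\zeta_k$ are i.i.d. $\mathcal N(0,I)$ and independent of $\beta$. This process is a.s. bounded. The solution of (3.1) is

$$X^\xi(u)=X^0(u)+\Phi(u)\int_0^u\Phi(s)^{-1}\xi(s)\,ds,\qquad u<1 .$$

Here $\Phi$ is the fundamental matrix of the homogeneous equation, which is continuous and invertible on $[0,1)$. Both $X^0$ and $\Phi$ are functions of $\beta$. So the law $G_\beta$ of $X^\xi$ given $\beta$ is Gaussian.

Suppose that $e^\top X^\xi(u)$ has conditional variance zero for some $0<u<1$. Then $e^\top\Phi(u)\int_{s_k}^u\Phi(s)^{-1}ds=0$ for all $s_k<u$. Dividing by $u-s_k$ and letting $s_k\uparrow u$ gives $e=0$. Thus $G_\beta$ is non-degenerate.

The marginal law of $X^\xi$ is $\Pi'=\mathbb E\,\Pi^\xi$, which is equivalent to $\Pi$ by Lemma 2.1. We apply (2.2) with $N=\infty$, $\ell=\beta$ and $r_\ell\equiv1$. The acceptance probability is a.s. positive.

Let $g$ be the indicator of an invariant set, so that $\mathcal E(g)=0$. By (2.3), $g$ takes the same value at two independent draws from $G_\beta$. Hence $g(X^\xi)=Y$ a.s., for some function $Y$ of $\beta$ alone.

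Call a deterministic $\xi$ *good* if this identity holds for almost every $\beta$. By Fubini's theorem almost every $\xi$ is good. Let $e_1,\dots,e_d$ be the standard basis. Adding $e_j\mathbb 1_{[s_k,1]}$ to $\xi$ only shifts $\zeta_k$, so it preserves null sets. We can therefore fix a good $\xi$ for which all the functions $\xi+e_j\mathbb 1_{[s_k,1]}$ are good.

For a path $x$, let $g^\xi_s(x)$ be the expected value of $g$ when $x|_{[0,s]}$ is continued by (2.1). This is a version of the conditional expectation of $g$ given $\mathcal F_s$ under $\Pi^\xi$. It depends on $\xi$ only through $\xi|_{[s,1]}$. For good $\xi$, the Markov property gives

$$g^\xi_s(X^\xi)=\mathbb E\big[Y\,\big|\,\beta|_{[0,s]}\big].$$

Fix $j$ and a rational $s\in[0,1)$, and put $\xi'=\xi+e_j\mathbb 1_{[s,1]}$. Since $X^{\xi'}=X^\xi$ on $[0,s]$, the last display gives $g_s^\xi=g_s^{\xi'}$, $\Pi^\xi$-a.s. Since $\xi'=\xi+e_j$ on $[s,1]$, we also have $g_s^{\xi'}=g_s^{\xi+e_j}$.

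So the continuous martingales generated by $g$ under the equivalent laws $\Pi^\xi$ and $\Pi^{\xi+e_j}$ agree at rational times, and hence coincide. Under $\Pi^\xi$ this process is a constant plus $\int H^\top dM$, by (B.1). Under $\Pi^{\xi+e_j}$ the process $M$ has drift $e_j$, so the stochastic integral has drift $H^\top e_j$. This drift must vanish. As $j$ is arbitrary, $H=0$ and $g$ is a.s. constant. The sampler is ergodic.

*Part ii).* Let $\mathcal Z$ be the set of points at which all third derivatives of $a$ vanish and the second-order Taylor polynomial of $a$ belongs to $\mathcal Q$. It is closed by Lemma A.1. If $\mathcal Z=\mathbb R^d$, then $a\in\mathcal Q$. So $O=\mathbb R^d\setminus\mathcal Z$ is open and non-empty.

Put $J_j=[\frac12,\frac12+2^{-j}]$ for $j\ge2$. Let $\mathcal S$ be the set of paths $y$ such that, for each $j$, the sums $\sum\Delta y\,\Delta y^\top$ over the dyadic partitions of $J_j$ converge to $\int_{J_j}a(y(u))\,du$. Then $\Pi^0(\mathcal S)=1$, so $\Pi(\mathcal S)=1$. We claim that every non-degenerate Gaussian law $G$ satisfies

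$$G\big(y\in\mathcal S,\ y(\tfrac12)\in O\big)=0 . \tag{B.2}$$

Regress $y$ on $t=y(1/2)$ to write $y(u)=y^0(u)+B(u)t$. The matrix function $B$ is deterministic and continuous, with $B(1/2)=I$. The path $y^0$ is independent of $t$, with $y^0(1/2)=0$. Fix $y^0$ and let

$$E=\{t:\ y^0+Bt\in\mathcal S\}.$$

Suppose that $E$ has positive Lebesgue measure. Each increment of $y^0+Bt$ is affine in $t$, so each dyadic sum belongs to $\mathcal Q$ as a function of $t$. By Lemma A.1 there are $q_j\in\mathcal Q$ with

$$q_j(t)=2^j\int_{J_j}a\big(y^0(u)+B(u)t\big)\,du,\qquad t\in E .$$

As $j\to\infty$, the right side tends to $a(t)$. By Lemma A.1 again, $a$ agrees on $E$ with some $q\in\mathcal Q$. Applying (A1) to $a-q$ shows that almost every point of $E$ lies in $\mathcal Z$.

Thus $E\cap O$ is Lebesgue-null for every $y^0$. Since $t$ has a density, Fubini's theorem gives (B.2).

Now let $\mu$ be the accepted flow of a non-degenerate Gaussian sampler. Its $y$-marginal is bounded by $\Pi$, so $\mu(y\notin\mathcal S)=0$. By (B.2), $\mu(y(1/2)\in O)=0$. The two marginals agree, so $\mu(x(1/2)\in O)=0$, as required. Two disjoint balls in $O$ then give disjoint invariant sets of positive probability, and the sampler is not ergodic.

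Finally, let $a$ be analytic. Either some third derivative is not identically zero, and $\mathcal Z$ is Lebesgue-null, or $a$ is a quadratic outside $\mathcal Q$, and $\mathcal Z$ is empty. In both cases (B.2) gives $G(\mathcal S)=0$, so $\mu=0$. □

*Proof of Lemma 4.1:*

Regard $w_N$ as a function on $\mathcal X$. Then $\Pi(w_N<t)\le t$ and $\Pi'(w_N>1/t)\le t$. Since $\Pi\approx\Pi'$, both $\Pi'(w_N<t)$ and $\Pi(w_N>1/t)$ tend to zero as $t\to0$, uniformly in $N$.

Given $\delta'>0$, use this and b) to choose $t$ such that

$$\nu_N\big(w_N(x)<t\ \text{ or }\ r_\ell(x)>M_N/t\big)\le\delta'\qquad\text{for all }N.$$

Consider the law under which $\ell\sim\nu_N$ and $x,y$ are independent draws from $r_\ell G_\ell$. With respect to it, the flow (2.3) has density

$$\frac{w_N(x)}{r_\ell(y)}\wedge\frac{w_N(y)}{r_\ell(x)} .$$

This is at least $t^2/M_N$ outside a set of probability at most $2\delta'$. Hence, for $|g|\le1$,

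$$\mathcal E(g)\ge\frac{t^2}{M_N}\big(\mathbb E_{\nu_N}\mathrm{Var}(g\mid\ell)-4\delta'\big).$$

For any $s>0$ we also have

$$\mathrm{Var}_{\Pi_N}(g)\le s^{-1}\mathrm{Var}_{\Pi'_N}(g)+4\,\Pi(w_N>1/s).$$

Given $\eta>0$, choose first $s$, then $\delta$ in a), and then $\delta'$. We obtain $K'$, independent of $N$, such that

$$\mathrm{Var}_{\Pi_N}(g)\le K'M_N\,\mathcal E(g)+\eta\qquad\text{for all }|g|\le1. \tag{B.3}$$

Put $g_j=j^{-1}\sum_{i<j}P_N^ig$. Then $|g_j|\le1$ and $\mathcal E(g_j)=\langle g_j,g-P_N^jg\rangle/j\le2/j$. By (B.3), the mean square error after $n$ steps is at most

$$\frac2{n^2}\sum_{j=1}^nj\,\mathrm{Cov}(g,g_j)\le\frac2{n^2}\sum_{j=1}^nj\sqrt{\frac{2K'M_N}{j}+\eta}\le2\sqrt{\frac{2K'M_N}n}+2\sqrt\eta .$$

Take $\eta=\varepsilon^2/16$ and $n\ge32K'M_N/\varepsilon^2$. □

*Proof of Theorem 4.1:*

The solution of (4.1) is a function of $\beta$ plus $\sqrt c\,\Phi(u)\int_0^u\Phi^{-1}d\gamma$, so it is Gaussian given $\beta$. Condition b) of Lemma 4.1 holds with $M_N=1$. Functions of the mesh values are functions of the path, so it suffices to check a) for $N=\infty$.

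In (B.1) we now have $dM=V(X)\,d\beta+\sqrt c\,d\gamma$. The variable $\mathbb E[g(X)\mid\beta]$ is a constant plus a stochastic integral against $\beta$ alone. So the Itô isometry gives

$$\mathbb E\,\mathrm{Var}(g(X)\mid\beta)\ge c\,\mathbb E\int_0^1|H|^2du .$$

Let $\tau=1\wedge\inf\{u:|X(u)|\ge\rho\}$. For $|g|\le1$,

$$\begin{aligned}\mathrm{Var}\,g(X)&=\mathbb E\int_0^\tau H^\top a(X)H\,du+\mathbb E\,\mathrm{Var}(g(X)\mid\mathcal F_\tau)\\&\le c^{-1}\sup_{|x|\le\rho}\|a(x)\|\;\mathbb E\,\mathrm{Var}(g(X)\mid\beta)+\mathbb P(\tau<1).\end{aligned}$$

The last term tends to zero as $\rho\to\infty$, which proves a). □

*Proof of Lemma 5.1:*

The set $K=\{y\in\mathcal K:D(y)\le\delta\}$ is convex. We may assume that $G(K)>0$ and that $F$ is not $G$-a.s. constant. By (A2), the image of $G|_K$ under $F$ has a log-concave density $p$. Subtracting a constant from $F$, we may assume that $p$ is non-decreasing on $(-\infty,0)$ and non-increasing on $(0,\infty)$.

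Let $\lambda=(F_+)^2\,G|_K$, which again has a log-concave density on the support of $G$. We show that $\lambda(|D|\le\delta)\le400\,\delta/\kappa$. The same argument applies to $-F$, and adding the two bounds proves the lemma.

Let $\omega$ be the total mass of $\lambda$, which we may assume is positive. For $t>0$, monotonicity of $p$ gives

$$t\,p(t)\le1,\qquad t^3p(t)\le3\omega .$$

So the density $t^2p(t)$ of $F$ under $\lambda$ is at most $\sqrt{3\omega}$. The lower and upper quartiles of $F$ under $\lambda/\omega$ are therefore at least $\sqrt{\omega/12}$ apart.

Let $A$ and $B$ be the parts of $K$ below the lower quartile and above the upper one. For $y\in A$ and $z\in B$, convexity of $D-\kappa F^2/2$ gives

$$D\Big(\frac{y+z}2\Big)\le\delta-\frac\kappa8\big(F(y)-F(z)\big)^2\le\delta-s_0,\qquad s_0=\frac{\kappa\omega}{96}.$$

Put $k(s)=\lambda(D\le\delta-s)/\omega$. Then $k(0)=1$, and (A2) gives $k(s_0)\ge1/4$. Applying (A2) to the sublevel sets of $D$ gives $k(s)\ge4^{-s/s_0}$ for $0\le s\le s_0$. Hence

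$$1-k(s)\le(s/s_0)\log4,$$

and this holds trivially for $s>s_0$ as well. Taking $s=3\delta$,

$$\lambda(|D|\le\delta)\le\omega\big(1-k(3\delta)\big)\le\frac{288\log4}{\kappa}\,\delta\le\frac{400\,\delta}\kappa .\qquad\square$$

The proof of Theorem 5.1 needs two more lemmas. From now on $d=1$, Assumption 5.1 holds, and $L=\log N$. Fix a compact interval $I$ and an index $k\in\{0,\lfloor N/2\rfloor\}$. With $\Delta y_i=y_{i+1}-y_i$ and $y_0=x^-$, define

$$D^{(1)}_n(y)=\frac1n\sum_{i=k}^{k+n-1}\Big(\sqrt{\tfrac{\pi N}2}\,|\Delta y_i|-\sigma(y_i)\Big),\qquad D^{(2)}_n(y)=\frac1n\sum_{i=k}^{k+n-1}\big(N(\Delta y_i)^2-a(y_i)\big).$$

Let $S_N$ be the set of $y$ such that either $y_k\notin I$ or, for all $1\le n\le N/L^3$,

$$|y_{k+n}-y_k|\le L\sqrt{n/N},\qquad |D_n^{(1)}(y)|\vee|D_n^{(2)}(y)|\le L^2/\sqrt n . \tag{B.4}$$

**Lemma B.1.** *For large $N$, $\Pi_N(S_N^c)\le1/N$.*

**Proof.** By (5.1), the law of $Z$ on $[0,3/4]$ has a bounded density with respect to Wiener measure. So it suffices to prove a bound $O(N^{-2})$ when $y_i=h(Z_i)$ and $Z$ is a Brownian motion.

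Outside an event of that probability, $|Z_j-Z_i|\le4\sqrt{L|j-i|/N}$ for all $i,j$. If $y_k\in I$, the relevant $Z_i$ then lie in a fixed compact set, and the first bound in (B.4) follows for large $N$.

Put $\zeta_i=\sqrt N\Delta Z_i$. Taylor's formula gives $\sqrt N\Delta y_i=\sigma(y_i)\zeta_i+O(L/\sqrt N)$. Up to errors $O(L^{3/2}/\sqrt N)$, the summands of $D_n^{(1)}$ and $D_n^{(2)}$ are therefore

$$\sigma(y_i)\big(\sqrt{\pi/2}\,|\zeta_i|-1\big)\qquad\text{and}\qquad a(y_i)(\zeta_i^2-1).$$

Set the coefficients to zero when $Z_i$ is outside the compact set. Each sequence is then a martingale difference sequence $(m_i)$ with $\mathbb E[e^{\theta m_i}\mid Z_0,\dots,Z_i]\le e^{C\theta^2}$ for $|\theta|\le c$. Taking $\theta=\pm c/\sqrt n$ gives

$$\mathbb P\Big(\Big|\sum_{i=k}^{k+n-1} m_i\Big|>\tfrac12L^2\sqrt n\Big)\le C'e^{-cL^2/2}.$$

A union bound over $n$ completes the proof. □

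**Lemma B.2.** *Let $N$ be large and $\eta\ge1/N$. Let $\varphi_1,\varphi_2,\varphi_3$ be $[0,1]$-valued functions with disjoint supports and $\Pi_N(\varphi_j=1)\ge p>0$. Suppose that to each Gaussian law $G$ we can measurably assign numbers $c_j(G)\in[0,1]$, at most one of them non-zero, such that*

$$\int_{S_N}(\varphi_j-c_j(G))^2\,dG\le\eta,\qquad j=1,2,3. \tag{B.5}$$

*Then every direct or two-stage sampler has spectral gap at most $16\eta/p^2$, and $T_\varepsilon\ge p^2/(32\eta)$ for $\varepsilon\le p^2/8$.*

**Proof.** We find a function $\psi$ with values in $[0,1]$ such that

$$\mathrm{Var}(\psi)\ge p^2/4,\qquad\mathcal E(\psi)\le4\eta .$$

Use (B.5) where $y\in S_N$. Elsewhere use Lemma B.1 and the bound on the $y$-marginal of $\mu$. This gives

$$\int\big(\varphi_j(y)-c_j(G_\ell)\big)^2d\mu\le2\eta . \tag{B.6}$$

For a two-stage sampler, (B.6) also holds with $x$ in place of $y$. So $\mathcal E(\varphi_1)\le4\eta$, while $\mathrm{Var}(\varphi_1)\ge p^2$.

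For a direct sampler, put $\psi_j(x)=\frac12\big(\varphi_j(x)+c_j(G_x)\big)$. Then

$$2\big(\psi_j(y)-\psi_j(x)\big)=\big(\varphi_j(y)-c_j(G_x)\big)-\big(\varphi_j(x)-c_j(G_y)\big).$$

By symmetry of the flow and (B.6), $\mathcal E(\psi_j)\le\eta$. At each $x$, at most two of the three $\psi_j$ are non-zero. Hence some $j$ has $\Pi_N(\psi_j=0)\ge1/3$. Since $\Pi_N(\psi_j\ge1/2)\ge p$ and $p\le1/3$, we get $\mathrm{Var}(\psi_j)\ge p/12\ge p^2/4$.

The bound on the gap follows. Next, $1-t^i\le i(1-t)$ for $t\in[-1,1]$. By the spectral theorem, the lag-$i$ autocovariance of $\psi$ is at least $\mathrm{Var}(\psi)-i\,\mathcal E(\psi)$. So the mean square error after $n$ steps is at least $p^2/4-4n\eta$, which gives the bound on $T_\varepsilon$. □

*Proof of Theorem 5.1:*

*Part i).* A positive polynomial of degree at most two on $\mathbb R$ is a positive constant plus the square of an affine function. So Theorem 4.1 applies.

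*Lower bound in ii).* Choose a compact interval $I$ of positive length and $\kappa>0$ such that $|a'''|\ge\kappa$ on an open interval $I'\supset I$. Take $k=\lfloor N/2\rfloor$, and put

$$\delta=LN^{-1/8},\qquad n=\lfloor N^{3/4}/16\rfloor .$$

Consider any line $y^t=y^0+tv$ with $y^0_k=0$ and $v_k=1$. We claim that, for large $N$ and uniformly in the line, the compact set $E=\{t\in I:y^t\in S_N\}$ has Lebesgue measure at most $3\delta$.

If not, $E$ contains points $t_0<t_1<t_2<t_3$ with gaps at least $\delta$. By (B.4),

$$|y_i^{t_j}-t_j|\le\delta/4\qquad\text{for }k\le i\le k+n,\quad 0\le j\le3 .$$

Comparing $j=0$ and $j=1$ gives $v_i\ge1/2$ for these $i$. Also $y^t_i\in I'$ for all $t\in[t_0,t_3]$, since it lies between $y_i^{t_0}$ and $y_i^{t_3}$.

The squared increments are quadratic in $t$, and $a'''$ has constant sign on $I'$. So on $[t_0,t_3]$,

$$\Big|\frac{d^3}{dt^3}D_n^{(2)}(y^t)\Big|=\frac1n\Big|\sum_{i=k}^{k+n-1}a'''(y_i^t)\,v_i^3\Big|\ge\frac\kappa8 .$$

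The third divided difference of $D^{(2)}_n(y^t)$ at $t_0,\dots,t_3$ therefore has modulus at least $\kappa/48$. By (B.4), its modulus is at most $4L^2n^{-1/2}\delta^{-3}=O(1/L)$. This contradiction proves the claim.

Let $\chi_1,\chi_2,\chi_3$ be Lipschitz $[0,1]$-valued functions with disjoint supports in the interior of $I$, each equal to $1$ on an open interval. Put $\varphi_j(y)=\chi_j(y_k)$. Since $x(k/N)\to x(1/2)$, the probabilities $\Pi_N(\varphi_j=1)$ exceed some $p>0$ for large $N$.

Let $G$ be a Gaussian law under which $y_k\sim\mathcal N(\bar t,s^2)$. If $s>0$, regression on $y_k$ gives $y=y^0+y_kv$ with $y^0$ independent of $y_k$. So the claim applies conditionally on $y^0$. There are two cases.

- If $s\ge1/L$, take $c_j(G)=0$. The density of $y_k$ is at most $L$, so the integral in (B.5) is at most $3\delta L$.
- If $s<1/L$, take $c_j(G)=\chi_j(\bar t)$. For $s=0$ the integral vanishes. Otherwise, $(t-\bar t)^2$ times the density of $y_k$ is at most $s$, so the event $y_k\in I$ contributes $O(\delta)$. The event $y_k\notin I$ contributes only if $\bar t$ lies in the support of $\chi_j$, and then its probability is at most $2e^{-cL^2}$.

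So Lemma B.2 applies with $\eta=CL^2N^{-1/8}$.

*Lower bound in iii).* Take $k=0$, $I=\{x^-\}$ and $n=\lfloor N/L^3\rfloor$. Let $J$ be a compact interval, with $x^-$ in its interior, on which $\sigma''\le-\kappa<0$. Put

$$\mathcal K=\{y:\ y_i\in J\text{ for }0\le i<n\},\qquad F(y)=\frac1n\sum_{i=0}^{n-1}(y_i-x^-).$$

On $\mathcal K$, the function $D_n^{(1)}-\frac\kappa{2n}\sum_{i<n}(y_i-x^-)^2$ is convex. So is the empirical variance $\frac1n\sum_{i<n}(y_i-x^-)^2-F^2$. Hence $D^{(1)}_n-\kappa F^2/2$ is convex.

For large $N$, (B.4) gives $S_N\subset\mathcal K\cap\{|D_n^{(1)}|\le L^2/\sqrt n\}$. Let $t(G)$ be the mean of $F$ under $G$ conditioned on $S_N$, with $t(G)=0$ if $G(S_N)=0$. Lemma 5.1 gives

$$\int_{S_N}(F-t(G))^2\,dG\le\frac{800L^2}{\kappa\sqrt n}.$$

Next, $\sqrt{N/n}\,F$ converges in law under $\Pi_N$ to $\mathcal N(0,a(x^-)/3)$. When $Z$ is a Brownian motion, this follows from scaling and $h'(0)=\sigma(x^-)$. It transfers to $\Pi$ because the density of the law of $Z|_{[0,\tau]}$ with respect to Wiener measure tends to $1$ in mean as $\tau\to0$. This last fact follows from backward martingale convergence and Blumenthal's zero-one law.

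Take fixed Lipschitz $[0,1]$-valued functions $\chi_j$ with disjoint supports, each equal to $1$ on an open interval. Put

$$\varphi_j=\chi_j\big(\sqrt{N/n}\,F\big),\qquad c_j(G)=\chi_j\big(\sqrt{N/n}\;t(G)\big).$$

Lemma B.2 applies with $p$ independent of $N$ and

$$\eta=C\,\frac Nn\,\frac{L^2}{\sqrt n}\le C'\,\frac{L^{13/2}}{\sqrt N}.$$

*Upper bound in ii) and iii).* We use moves along random lines, in the spirit of adaptive direction sampling [10]. Let $\Pi'$ be the law of $h(Z)$, where $Z$ is a Brownian bridge from $0$ to $h^{-1}(x^+)$. Then $\Pi'\approx\Pi$ by (5.1).

Let $x,z$ be independent with law $\Pi'_N$, and let $\ell$ be the line through them. With $k=\lfloor N/2\rfloor$, parametrise $\ell$ by its $k$-th coordinate. Let $G_\ell$ be the law on $\ell$ under which this coordinate has the standard normal density $\phi$. We check the conditions of Lemma 4.1 with $M_N=\sqrt N$.

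Since $\ell$ is symmetric in $(x,z)$,

$$\mathbb E[g(x)\mid\ell]=\mathbb E\big[\tfrac12(g(x)+g(z))\,\big|\,\ell\big].$$

The right side has variance at most $\frac12\mathrm{Var}\,g(x)$. This gives a) with $K=2$.

For b), let $\pi_N$ be the Lebesgue density of $\Pi'_N$. Put $\rho=x_k-z_k$ and $v=(x-z)/\rho$. Given $(z,v)$, the variable $\rho$ has density $q(\rho)\propto|\rho|^{N-2}\pi_N(z+\rho v)$. Differentiating gives $(\rho q)'=q\Lambda$, where

$$\Lambda=N-1+(x-z)^\top\nabla\log\pi_N(x).$$

As $\rho q$ vanishes at zero, $|\rho|\,q(\rho)\le\mathbb E[\,|\Lambda|\mid z,v]$.

The line $\ell$ is a function of $(z,v)$. So $x_k$ has a conditional density $p_\ell$ given $\ell$, and $\mathbb E[p_\ell(x_k)/q(\rho)]\le1$. We obtain

$$r_\ell(x)=\frac{p_\ell(x_k)}{\phi(x_k)}\le\frac{p_\ell(x_k)}{q(\rho)}\cdot\frac1{|\rho|\,\phi(x_k)}\cdot\mathbb E[\,|\Lambda|\mid z,v].$$

The first factor is tight by Markov's inequality. The second is tight because $(x_k,z_k)$ converges in law to a pair with a density. It remains to show that $\mathbb E\Lambda^2\le CN$.

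We have $\Lambda=\pi_N^{-1}\operatorname{div}_x\big(\pi_N(x)(x-z)\big)$. This is the divergence of a vector field with respect to the measure $\Pi_N'$, so it does not depend on the coordinates. Write $x_i=h(Z_i)$ and $z_i=h(Z_i')$. In the coordinates $Z_i$ the vector field has components

$$U_i=U(Z_i,Z'_i),\qquad U(s,s')=\frac{h(s)-h(s')}{h'(s)},$$

and $U_0=U_N=0$. Applying (A3) to the discrete Brownian bridge, conditionally on $Z'$, gives

$$\mathbb E\Lambda^2=N\sum_{i=0}^{N-1}\mathbb E(U_{i+1}-U_i)^2+\sum_{i=1}^{N-1}\mathbb E\big[\partial_sU(Z_i,Z_i')^2\big].$$

Since $(\log h')'=\sigma'(h)$ is bounded, $U$ and $\nabla U$ grow at most exponentially. By the mean value theorem and the Cauchy-Schwarz inequality, $\mathbb E(U_{i+1}-U_i)^2\le C/N$. The terms of the second sum are bounded. So $\mathbb E\Lambda^2\le CN$, and Lemma 4.1 gives $T_\varepsilon\le C_\varepsilon\sqrt N$. □

## References

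1. L. Alili, D. Dufresne, and M. Yor. Sur l'identité de Bougerol pour les fonctionnelles exponentielles du mouvement brownien avec drift. In *Exponential Functionals and Principal Values Related to Brownian Motion*. Rev. Mat. Iberoamericana, Madrid, 1997.
2. C. Andrieu, A. Lee, S. Power, and A. Q. Wang. Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Ann. Statist.*, 50, 2022.
3. A. Beskos, G. Roberts, A. Stuart, and J. Voss. MCMC methods for diffusion bridges. *Stoch. Dyn.*, 8:319–350, 2008.
4. A. Beskos, G. Roberts, A. Thiery, and N. Pillai. Asymptotic analysis of the random-walk Metropolis algorithm on ridged densities. arXiv:1510.02577.
5. J. Blanchet, J. Jin, and H. Liu. Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330.
6. A. Brown and G. L. Jones. Lower bounds on the rate of convergence for accept-reject-based Markov chains in Wasserstein and total variation distances. arXiv:2212.05955.
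7. S. Chewi, C. Lu, K. Ahn, X. Cheng, T. Le Gouic, and P. Rigollet. Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. arXiv:2012.12810.
8. M.-D. Choi. Positive semidefinite biquadratic forms. *Linear Algebra Appl.*, 12:95–100, 1975.
9. B. Delyon and Y. Hu. Simulation of conditioned diffusion and application to parameter estimation. *Stochastic Process. Appl.*, 116:1660–1675, 2006. Theorem numbers refer to arXiv:math/0602455.
10. W. R. Gilks, G. O. Roberts, and E. I. George. Adaptive direction sampling. *The Statistician*, 43:179–189, 1994.
11. M. Hairer, A. M. Stuart, and S. J. Vollmer. Spectral gaps for a Metropolis-Hastings algorithm in infinite dimensions. *Ann. Appl. Probab.*, 24:2455–2490, 2014.
12. M. Larsson and S. Pulido. Polynomial diffusions on compact quadric sets. arXiv:1511.03554.
13. Y. T. Lee, R. Shen, and K. Tian. Lower bounds on Metropolized sampling methods for well-conditioned distributions. arXiv:2106.05480.
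14. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34:335–343, 1973.
15. G. O. Roberts and O. Stramer. On inference for partially observed nonlinear diffusion models using the Metropolis-Hastings algorithm. *Biometrika*, 88:603–621, 2001.
16. M. Schauer, F. van der Meulen, and H. van Zanten. Guided proposals for simulating multi-dimensional diffusion bridges. arXiv:1311.3606.
17. M. K. Titsias and O. Papaspiliopoulos. Auxiliary gradient-based sampling algorithms. arXiv:1610.09641.
18. F. van der Meulen and M. Schauer. Bayesian estimation of discretely observed multi-dimensional diffusion processes using guided proposals. arXiv:1406.4704.
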